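# Efficient Solutions of Parametric Set-Valued Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

The existence theorem of Fan and Li for set-valued vector quasi-equilibrium problems is extended from weak solutions to efficient (Pareto) solutions. Their hypotheses, in corrected form, are imposed on each criterion separately, together with a segment condition of semistrict quasiconvexity type. No weighted sum of different criteria has to be quasiconvex. The result holds for finitely many criteria on a compact convex subset of any Hausdorff topological vector space, and for arbitrarily many criteria on a finite-dimensional compact convex set. For finitely many criteria in metrizable spaces, with the hypotheses holding jointly in the parameters, the efficient solution map is shown to contain an upper semicontinuous submap with nonempty compact values and to have a stable connected set of solutions at every parameter.

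## 1. Introduction and Preliminaries

A vector equilibrium problem with ordering cone $C$ has two standard solution concepts. A weak solution $x$ satisfies $f(x,y)\notin-\operatorname{int}C$ for all feasible $y$, and an efficient solution satisfies $f(x,y)\notin -C\setminus\{0\}$. Fan and Li [1] used the KKM method to obtain weak solutions of two set-valued problems with moving constraints. This method does not apply directly to efficient solutions, which need not form a closed set even for continuous data.

The existence theorems for efficient solutions known to us take one of two routes. The first is linear scalarization or separation, which needs a convexity assumption on the criteria taken together; see [2–4]. The second assumes that the sets $\{x:f(x,y)\in-C\setminus\{0\}\}$ are open; see [5]. For criteria that are only separately semistrictly quasiconvex, the closest works are [6, 7] on optimization problems and [8] on equilibrium problems. In [6, 8], weak solutions are represented as efficient solutions of subproblems, which does not give an efficient solution of the full equilibrium problem.

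In this paper, we prove that such a solution exists. At each point we record, as a simplicial complex, the groups of criteria that can be improved simultaneously. Theorem 2.1 shows that, for finitely many criteria, one of these complexes is not contractible. With one criterion this is the existence theorem of [1]. With several criteria and the segment condition it yields an efficient solution, including in cases where both routes above fail (Example 2.7). Sections 3 and 4 treat the dependence on parameters.

Let $X,Y$ be real Hausdorff topological vector spaces, $\Lambda,M$ real topological vector spaces, and $A\subseteq X$ a nonempty compact convex set. Let $K:A\times M\to2^X$, $T:A\times\Lambda\to2^Y$ and $F:A\times X\times Y\to2^Y$ have nonempty values, with $A\cap K(x,\mu)\ne\emptyset$ for all $x,\mu$. Put
$$E(\mu)=\{x\in A:x\in\operatorname{cl}K(x,\mu)\}.$$

The *criteria* are indexed by a nonempty set $I$. Criterion $i$ is given by closed convex cones $C_i(x)\subseteq Y$, $x\in A$, with nonempty interior. They need not be pointed, and half-spaces are the main example. For $D\subseteq Y$ define
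$$
\begin{aligned}
G_1(x,\lambda,D)&=\{y\in A:F(x,y,z)\cap(-D)\neq\emptyset\ \ \forall z\in T(x,\lambda)\},\\
G_2(x,\lambda,D)&=\{y\in A:F(x,y,z)\subseteq-D\ \ \forall z\in T(x,\lambda)\}.
\end{aligned}
$$
These correspond to the problems PSVQEP 1 and PSVQEP 2 of [1]. We treat both at once by fixing $G\in\{G_1,G_2\}$ and setting
$$P_i(x,\lambda)=G(x,\lambda,\operatorname{int}C_i(x)),\qquad R_i(x,\lambda)=G(x,\lambda,C_i(x)).\tag{1.1}$$
Thus $P_i$ consists of the points that improve criterion $i$, and $R_i$ of those that do not worsen it.

A mapping $H$ has *open lower sections* if every set $H^{-1}(y)=\{x:y\in H(x)\}$ is open. The abbreviations u.s.c. and l.s.c. stand for upper and lower semicontinuous. A function $\varphi$ is *semistrictly quasiconvex* if $\varphi(y')<\varphi(y)$ implies $\varphi((1-t)y+ty')<\varphi(y)$ for $0<t<1$. A continuous function with this property is quasiconvex [9].

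A *complex* on $I$ is a family $N$ of nonempty finite subsets of $I$, called faces, that is closed under taking nonempty subsets. An index $i$ is an *apex* of $N$ if $\{i\}\in N$ and $J\cup\{i\}\in N$ for all $J\in N$. For finite $I$, let $|N|\subseteq\mathbb R^I$ be the polyhedron of probability vectors whose support is a face. The empty set is not regarded as contractible. If $N$ has an apex, then $|N|$ is star-shaped and hence contractible.

**Lemma 1.1** (see [10]). *Let $H:A\to2^A$ have open lower sections and satisfy $x\notin\operatorname{co}H(x)$ for all $x$. Then $H(\bar x)=\emptyset$ for some $\bar x\in A$.*

This is the Fan-KKM theorem applied to the compact sets $A\setminus H^{-1}(y)$.

The next lemma chooses a group of criteria at each point. Its proof adapts known selection techniques: extension into contractible sets in case (a) (compare [11] and [12, Lemme 1]), and the successive covers of Uspenskij [13] in case (b).

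**Lemma 1.2.** *Let $Z$ be a normal space. For $w\in Z$ let $N(w)$ be a complex on $I$, and suppose that $\{w:J\in N(w)\}$ is open for every $J$. Assume that either*

(a) *$I$ is finite and every $|N(w)|$ is contractible, or*

(b) *$Z$ is a compact subset of $\mathbb R^d$ and every $N(w)$ has an apex.*

*Then $Z$ is covered by closed sets $Z_i$, $i\in I$, only finitely many of them nonempty, such that*
$$\{i:w\in Z_i\}\in N(w)\qquad\forall w\in Z.\tag{1.2}$$

*Proof.* (a) List the distinct complexes $N(w)$ as $L_1,\dots,L_r$, so that $L_j\subseteq L_k$ implies $j\le k$. The sets $B_k=\{w:N(w)\subseteq L_k\}$ are closed and cover $Z$. We construct a continuous map $\sigma$ on $Z$ with $\sigma(w)\in|N(w)|$.

Suppose that $\sigma$ is defined on $B=B_1\cup\dots\cup B_{k-1}$, which is empty for $k=1$. It maps $B\cap B_k$ into $|L_k|$. A compact contractible polyhedron in $\mathbb R^I$ is a retract of $\mathbb R^I$. Hence, by Tietze's theorem, $\sigma|_{B\cap B_k}$ extends to a continuous map $B_k\to|L_k|$. For $w\in B_k\setminus B$, the numbering forces $N(w)=L_k$. So we obtain the required map on $B\cup B_k$, and after $r$ steps on $Z$.

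Put $Z_i=\{w:\sigma_i(w)\ge1/m\}$, where $m$ is the number of elements of $I$. The set in (1.2) is a nonempty subset of the support of $\sigma(w)$, and so is a face of $N(w)$.

(b) We construct finite families $\mathcal B_0,\dots,\mathcal B_d$ of closed subsets of $Z$, each set carrying a label in $I$, with two properties:

- the relative interiors of the members of each family cover $Z$;
- if sets taken from pairwise different families contain a point $w$, then their labels form a face of $N(w)$.

Suppose that the families preceding $\mathcal B_k$ have been constructed. Fix $w\in Z$ and an apex $a$ of $N(w)$. The earlier sets containing $w$ give finitely many faces $J$ as in the second property. The sets $\{a\}$ and $J\cup\{a\}$ are faces of $N(w)$. Choose a closed neighborhood of $w$ on which all of them remain faces, and which misses every earlier set not containing $w$. Label it $a$. Finitely many of these neighborhoods have interiors covering $Z$, and we take them as $\mathcal B_k$. Both properties are preserved.

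Triangulate a $d$-simplex containing $Z$ so finely that the trace on $Z$ of each open vertex star of the barycentric subdivision lies in a member of every $\mathcal B_k$. Give the star of the barycenter of a $k$-simplex the label of a member of $\mathcal B_k$ containing its trace. Shrink these traces to a closed cover of $Z$, and let $Z_i$ be the union of the sets with label $i$. For fixed $k$, the open stars of the barycenters of $k$-simplices are pairwise disjoint. The second property therefore gives (1.2). ∎

For $(\lambda,\mu)\in\Lambda\times M$, we study the following problem.

**Efficient PSVQEP.** Find $x\in E(\mu)$ such that
$$K(x,\mu)\cap\bigcap_{i\in I}R_i(x,\lambda)\cap\bigcup_{i\in I}P_i(x,\lambda)=\emptyset.\tag{1.3}$$

Its solutions are called *efficient*, and they form the set $S(\lambda,\mu)$. If $I$ is a singleton, this is PSVQEP 1 or 2 of [1], with test points taken in $A$, as the existence proof there requires. In general, an efficient solution solves that problem for every cone $C(x)\subseteq\bigcap_iC_i(x)$.

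We speak of the *componentwise case* when $Y=\mathbb R^I$, $C_i(x)=\{v:v_i\ge0\}$, and $T,F$ are single-valued. Writing $f(\lambda,x,y)=F(x,y,T(x,\lambda))$, condition (1.3) then reads
$$f(\lambda,x,y)\notin-\mathbb R^I_+\setminus\{0\}\qquad\forall y\in A\cap K(x,\mu).$$

## 2. Solution Existence

The parameters are fixed in this section and omitted from the notation. For $x\in A$, let $N(x)$ be the complex of nonempty finite sets $J\subseteq I$ such that
$$K(x)\cap\bigcap_{j\in J}P_j(x)\ne\emptyset.\tag{2.1}$$

**Theorem 2.1.** *Let*

(i) *$\operatorname{co}K(x)\subseteq\operatorname{cl}K(x)$ for all $x\in A$, and $E$ be closed;*

(ii) *$K^{-1}(y)$ be open in $A$ for all $y\in A$;*

(iii) *$x\notin\operatorname{co}P_i(x)$ for all $x\in E$ and $i\in I$;*

(iv) *every $P_i$ have open lower sections.*

*Then the following assertions hold.*

(a) *If $I$ is finite, there is $\bar x\in E$ such that $|N(\bar x)|$ is not contractible.*

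(b) *If $I$ is finite or $A$ is finite-dimensional, there is an efficient solution, provided that the following segment condition holds:*

(v) *For each $x\in E$, the set $A\cap K(x)$ is convex. Moreover, for $i\in I$ and $y,y'\in A\cap K(x)$, if $y\in R_i(x)$ and at least one of $y,y'$ lies in $P_i(x)$, then $(1-t)y+ty'\in P_i(x)$ for all sufficiently small $t>0$.*

*Proof.* First, let $Z_i$, $i\in I$, be closed sets with union $E$, only finitely many of them nonempty. Put $J(x)=\{i:x\in Z_i\}$, so that $J(x)=\emptyset$ outside $E$. We claim that
$$J(\bar x)\notin N(\bar x)\quad\text{for some }\bar x\in E.\tag{2.2}$$
Define
$$H(x)=A\cap K(x)\cap\bigcap_{i\in J(x)}P_i(x),\qquad x\in A.\tag{2.3}$$
For $y\in A$ we have
$$H^{-1}(y)=K^{-1}(y)\cap\bigcap_{i:\,Z_i\neq\emptyset}\bigl((A\setminus Z_i)\cup P_i^{-1}(y)\bigr),$$
which is open by (ii) and (iv). If $x\in E$, then $H(x)$ lies in some $P_i(x)$, so $x\notin\operatorname{co}H(x)$ by (iii). If $x\notin E$, the same conclusion follows from $\operatorname{co}H(x)\subseteq\operatorname{cl}K(x)$. Lemma 1.1 gives $\bar x$ with $H(\bar x)=\emptyset$. Outside $E$ we have $H(x)=A\cap K(x)\neq\emptyset$. Hence $\bar x\in E$, which proves (2.2).

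Next, we prove (a). By (ii) and (iv), a point of the set in (2.1) remains in that set when $x$ varies in a neighborhood. Thus $\{x:J\in N(x)\}$ is open. The space $E$ is compact Hausdorff, hence normal. If $|N(x)|$ were contractible for all $x\in E$, Lemma 1.2(a) would give a closed cover of $E$ contradicting (2.2).

Finally, we prove (b). We show that, under (v),
$$N(x)\text{ has an apex whenever }x\in E\text{ is not efficient.}\tag{2.4}$$
For such an $x$ there are $i\in I$ and $y\in K(x)\cap P_i(x)$ with $y\in R_j(x)$ for all $j$. In particular, $\{i\}\in N(x)$. Let $J\in N(x)$, choose $y'$ in the set (2.1), and put $y_t=(1-t)y+ty'$. Condition (v) applies to each $j\in J$ because $y'\in P_j(x)$, and to $i$ because $y\in P_i(x)$. Since $J$ is finite, for small $t>0$ we get
$$y_t\in K(x)\cap\bigcap_{j\in J\cup\{i\}}P_j(x).$$
So $i$ is an apex, which proves (2.4).

If there were no efficient solution, every $N(x)$ with $x\in E$ would have an apex. Lemma 1.2(a) for finite $I$, or Lemma 1.2(b) for finite-dimensional $A$, would then contradict (2.2). ∎

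For one criterion, (iii) is the quasiconvexity (for $G_1$) or quasi convex-likeness (for $G_2$) of type 2 assumed in [1], required here only on $E$. The complex $N(x)$ is then empty or a point, and it is empty exactly when $K(x)\cap P_i(x)=\emptyset$. Thus (a) contains [1, Theorems 2.1 and 2.2], with two corrections. Condition (iv) is printed there with the roles of $x$ and $y$ interchanged, although the proof uses the form above. The closedness of $E$ is not stated there but cannot be omitted, as Example 2.5 shows.

For PSVQEP 1 with a convex-valued $T$, the same method excludes all of $-C(x)\setminus\{0\}$, using a single $z$ for all test points.

**Theorem 2.2.** *Let $I$ be finite, let (i) and (ii) of Theorem 2.1 hold, and let $T$ be u.s.c. with compact convex values and graph $\Gamma$. For $(x,z)\in\Gamma$, define $P_i(x,z)$ and $R_i(x,z)$ by (1.1), with $G=G_1$ and $\{z\}$ in place of $T(x)$. Let*

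(iii) *these sets satisfy (iii) and (v) of Theorem 2.1 whenever $x\in E$;*

(iv) *every $P_i:\Gamma\to2^A$ have open lower sections;*

(v) *$C(x)$ be cones with $C(x)\subseteq\bigcap_iC_i(x)$ and $C(x)\setminus\{0\}\subseteq\bigcup_i\operatorname{int}C_i(x)$.*

*Then there exist $\bar x\in E$ and $\bar z\in T(\bar x)$ such that*
$$F(\bar x,y,\bar z)\cap(-C(\bar x)\setminus\{0\})=\emptyset\qquad\forall y\in A\cap K(\bar x).$$

*Proof.* Suppose not. By (v) and the proof of (2.4), the complex $N(x,z)$, defined as in (2.1), has an apex at every point of the compact set $\{(x,z)\in\Gamma:x\in E\}$. Apply Lemma 1.2(a) to this set and define $H$ on $\Gamma$ as in (2.3). Then $H$ has nonempty values and open lower sections, and $x\notin\operatorname{co}H(x,z)$.

Take a partition of unity subordinate to a finite cover of the compact space $\Gamma$ by lower sections of $H$. It gives a polytope $\Pi\subseteq A$ and a continuous map $g:\Gamma\to\Pi$ with $g(x,z)\in\operatorname{co}H(x,z)$. Hence $g(x,z)\ne x$ on $\Gamma$. Since $\Gamma$ is a compact subset of the Tychonoff space $A\times Y$, we can extend $g$ to a continuous map $A\times Y\to\Pi$.

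Take triangulations of $\Pi$ with mesh tending to zero, and piecewise affine maps $s_n:\Pi\to Y$ with $s_n(v)\in T(v)$ at every vertex $v$. Brouwer's theorem gives $x_n=g(x_n,s_n(x_n))$. Write $x_n=\sum_{l=0}^dt_{n,l}v_{n,l}$ in a simplex of the $n$th triangulation, where $d=\dim\Pi$. Along a subnet,
$$t_{n,l}\to t_l,\qquad (v_{n,l},s_n(v_{n,l}))\to(x,z_l)\in\Gamma,$$
with the same $x$ for all $l$. Then $z=\sum_lt_lz_l\in T(x)$ and $x=g(x,z)$, a contradiction. ∎

Condition (v) of Theorem 2.2 does not force $C$ to be polyhedral. For any closed convex pointed cone in $\mathbb R^m$, it is satisfied by the half-spaces of $m$ linearly independent functionals from the dual cone.

**Corollary 2.3.** *In the componentwise case, let $I$ be finite or $A$ be finite-dimensional. Let $K$ have convex values and open lower sections, and let $E$ be closed. For all $i\in I$ and $x,y\in A$, let*

(i) *$f_i(x,x)\ge0$ and $f_i(\cdot,y)$ be u.s.c.;*

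(ii) *$f_i(x,\cdot)$ be quasiconvex, semistrictly quasiconvex, and u.s.c. on line segments of $A$.*

*Then an efficient solution exists.*

*Proof.* Here $P_i(x)=\{y:f_i(x,y)<0\}$ and $R_i(x)=\{y:f_i(x,y)\le0\}$. The set $P_i(x)$ is convex and misses $x$, and $P_i$ has open lower sections. In the segment condition, the case $f_i(x,y)<0$ follows from upper semicontinuity on segments. The remaining case, $f_i(x,y')<0=f_i(x,y)$, follows from semistrict quasiconvexity. Now apply Theorem 2.1(b). ∎

The next consequence dispenses with the weight vectors used for multiobjective games in [2].

**Corollary 2.4.** *Consider finitely many players, whose strategy sets $A_\nu$ are nonempty compact convex subsets of Hausdorff topological vector spaces. Let player $\nu$ have finitely many continuous losses $u_{\nu j}$ on $A=\prod_\nu A_\nu$, each semistrictly quasiconvex in $x_\nu$. Then there is a profile at which no player can unilaterally lower one of their losses without raising another.*

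*Proof.* Apply Corollary 2.3 with $K\equiv A$ and $f_{\nu j}(x,y)=u_{\nu j}(y_\nu,x_{-\nu})-u_{\nu j}(x)$. If $y$ differs from $x$ only in the coordinate $\nu$, the components belonging to the other players vanish. So an efficient solution has the stated property. ∎

In the following examples, $A=[0,1]$ and we are in the componentwise case.

**Example 2.5.** Let $K(x)=A$ for $x<1$, $K(1)=\{0\}$, and $f(x,y)=x-y$. All printed hypotheses of [1, Theorem 2.1] hold. However, $E=[0,1)$ is not closed and there is no solution.

**Example 2.6.** Let $K\equiv A$, $f_1(x,y)=\min\{y-x,0\}$ and $f_2(x,y)=\min\{x-y,0\}$. These functions are continuous and quasiconvex in $y$, so (i)–(iv) of Theorem 2.1 hold. Since $f(x,y)\in-\mathbb R^2_+\setminus\{0\}$ whenever $y\neq x$, no efficient solution exists. Hence the segment condition cannot be dropped.

**Example 2.7.** Let $K\equiv A$. Put $\psi(s)=s$ for $s\le0$ and $\psi(s)=s^2$ for $s>0$, and define
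$$f_i(x,y)=\psi\bigl((x-i/3)(y-x)\bigr),\qquad i=1,2.$$
Each $f_i$ is continuous, and $f_i(x,\cdot)$ is constant or strictly monotone. So Corollary 2.3 applies. Comparing signs gives $S=(1/3,2/3)$.

Let $a_1,a_2\ge0$ be weights, not both zero, and let $x\in S$. A small move that favors a criterion of positive weight produces a linear gain and at most a quadratic loss. Hence $a_1f_1(x,y)+a_2f_2(x,y)<0$ for some $y$. Thus no efficient solution solves any weighted problem. With positive weights the weighted problem has no solution at all, since its solutions would be efficient.

Moreover, $\{x:f(x,1)\in-\mathbb R_+^2\setminus\{0\}\}=[0,1/3]$ is not open in $A$. Both routes described in Section 1 therefore fail.

## 3. Upper Semicontinuity of Solution Sets

We now restore the parameters and write $p=(\lambda,\mu)$. The map $S$ itself need be neither closed nor u.s.c. Indeed, replacing $i/3$ by $i/3+\lambda$ in Example 2.7 gives $S(\lambda)=(1/3+\lambda,2/3+\lambda)$ for small $|\lambda|$. We show that $S$ nevertheless contains a submap with both properties.

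**Theorem 3.1.** *Let $I$ be finite and $A,\Lambda,M$ be metrizable. Let*

(i) *hypotheses (i)–(v) of Theorem 2.1 hold for every parameter;*

(ii) *$\mathcal E=\{(p,x):x\in E(\mu)\}$ be closed;*

(iii) *$\{(x,\mu):y\in K(x,\mu)\}$ and $\{(x,\lambda):y\in P_i(x,\lambda)\}$ be open for all $y\in A$ and $i\in I$.*

*Then there is a closed u.s.c. mapping $S^*:\Lambda\times M\to2^A$ with nonempty compact values such that $S^*(p)\subseteq S(p)$ for all $p$.*

*Proof.* Let $\rho$ be a compatible metric on $\Omega=\Lambda\times M\times A$, and put
$$Z=\{(p,x)\in\mathcal E:x\notin S(p)\}.$$
By (2.4), $N(w)$ has an apex for every $w\in Z$. By (iii), the sets $\{w:J\in N(w)\}$ are open. Since $Z$ is metrizable, Lemma 1.2(a) gives relatively closed sets $Z_i$ that cover $Z$ and satisfy (1.2).

We extend this cover to $\mathcal E$. If $Z=\emptyset$, put $Z_i'=\mathcal E$ for all $i$. Otherwise, with the convention $\rho(w,\emptyset)=\infty$, put
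$$Z_i'=\{w\in\mathcal E:\rho(w,Z_i)=\rho(w,Z)\}.$$
These sets are closed in $\Omega$ and satisfy $Z_i'\cap Z=Z_i$. They cover $\mathcal E$ because $\rho(w,Z)=\min_i\rho(w,Z_i)$. Define
$$H(p,x)=A\cap K(x,\mu)\cap\bigcap_{i:\,(p,x)\in Z_i'}P_i(x,\lambda),\qquad S^*(p)=\{x\in A:H(p,x)=\emptyset\}.\tag{3.1}$$

As in the proof of (2.2), $H$ has open lower sections in $\Omega$, satisfies $x\notin\operatorname{co}H(p,x)$, and gives $\emptyset\ne S^*(p)\subseteq E(\mu)$. By (1.2), $H$ is nonempty on $Z$. Therefore $S^*(p)\subseteq S(p)$.

The graph of $S^*$ is the closed set $\Omega\setminus\bigcup_yH^{-1}(y)$. Since $A$ is compact, $S^*$ is u.s.c. with compact values. ∎

For continuous data in a locally convex space, countably many criteria can be handled without metrizability. The proof is an infinite version of the classical method of successive concessions, and is related to the successive optimization used in [7].

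**Theorem 3.2.** *In the componentwise case, let $I$ be countable and $X$ be locally convex. Let*

(i) *$K:A\times M\to2^A$ be closed and l.s.c. with convex values;*

(ii) *each $f_i$ be continuous on $\Lambda\times A\times A$ and semistrictly quasiconvex in $y$, with $f_i(\lambda,x,x)=0$.*

*Then the conclusion of Theorem 3.1 holds. In particular, efficient solutions exist for every parameter.*

*Proof.* Choose a sequence $(i_n)_{n\ge0}$ in which every index occurs infinitely often. For $w=(p,x)$ put $\varphi_n(w,y)=f_{i_n}(\lambda,x,y)$ and $K_0(w)=K(x,\mu)$. Define recursively
$$v_n(w)=\min_{y\in K_n(w)}\varphi_n(w,y),\qquad K_{n+1}(w)=\{y\in K_n(w):\varphi_n(w,y)\le v_n(w)+2^{-n}\}.$$

We check by induction that $K_n$ is closed and l.s.c. with nonempty convex values. If $K_n$ has these properties, then $v_n$ is continuous by Berge's maximum theorem. So $K_{n+1}$ is closed with nonempty convex values. The submap defined by the strict inequality is l.s.c., being the intersection of an l.s.c. map with a map of open graph. Its values are dense in those of $K_{n+1}$, because by semistrict quasiconvexity a move toward a minimizer turns equality into strict inequality. Hence $K_{n+1}$ is l.s.c.

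The map $K_\infty=\bigcap_nK_n$ is closed with nonempty compact convex values. A self-map of $A$ with these properties has a fixed point [14]. Thus $S^*(p)=\{x:x\in K_\infty(p,x)\}$ is nonempty. The graph of $S^*$ is closed, so $S^*$ is u.s.c. with compact values.

Let $x\in S^*(p)$ and $w=(p,x)$, and let $y\in K(x,\mu)$ satisfy $f_i(\lambda,x,y)\le0$ for all $i$. Since $\varphi_n(w,y)\le\varphi_n(w,x)$ and $x\in K_{n+1}(w)$, induction gives $y\in K_n(w)$ for all $n$. Consequently,
$$0=\varphi_n(w,x)\le v_n(w)+2^{-n}\le\varphi_n(w,y)+2^{-n}.$$
Every index occurs infinitely often, so $f(\lambda,x,y)=0$. Hence $x\in S(p)$. ∎

We do not know whether Theorem 2.1(b) remains true, without such continuity assumptions, when $I$ is infinite and $A$ is infinite-dimensional.

## 4. Lower Semicontinuity of Solution Sets

The lower semicontinuity theorems of [1] assume that $F$ avoids $-\partial C$ at the solutions. This fails whenever a solution $x$ lies in $K(x,\mu)$ and $0\in F(x,x,z)$ for some $z\in T(x,\lambda)$. Without that assumption we obtain a weaker form of lower semicontinuity for efficient solutions. Part (a) below uses the essential-component argument of Kinoshita [15], which becomes available through (3.1).

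**Theorem 4.1.** *Let the hypotheses of Theorem 3.1 hold, and let $S^*$ be given by (3.1).*

(a) *For every $p_0$ there is a nonempty compact connected set $Q\subseteq S(p_0)$ such that each open set containing $Q$ meets $S(p)$ for all $p$ near $p_0$. In particular, $S$ is l.s.c. at $p_0$ if $S(p_0)$ is a singleton.*

(b) *If $\Lambda\times M$ is completely metrizable, then $S^*$ is l.s.c. at every point of a dense $G_\delta$ set.*

*Proof.* (a) Suppose that no component of $S^*(p_0)$ has the stated property. Then each component has an open neighborhood that misses $S^*(p)$ for some $p$ arbitrarily close to $p_0$. In the compact Hausdorff space $S^*(p_0)$, every neighborhood of a component contains a relatively clopen set containing that component. We can therefore cover $S^*(p_0)$ by pairwise disjoint open subsets $V_1,\dots,V_r$ of $A$, each contained in one of these neighborhoods.

The mapping $H(p_0,\cdot)$ has nonempty values on the compact set $A\setminus\bigcup_kV_k$. Since $H$ has open lower sections, there are finitely many open sets $O_l$ covering this set, points $y_l\in A$, and a neighborhood $U$ of $p_0$ such that
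$$y_l\in H(p,x)\qquad\forall(p,x)\in U\times O_l.\tag{4.1}$$
Choose $p_k\in U$ with $S^*(p_k)\cap V_k=\emptyset$, and define
$$
\widetilde H(x)=\begin{cases}H(p_k,x),&x\in V_k,\\ \{y_l:x\in O_l\},&x\notin\bigcup_kV_k.\end{cases}
$$
Each value $\widetilde H(x)$ is nonempty and is contained in $H(p,x)$ for some $p$. Hence $x\notin\operatorname{co}\widetilde H(x)$. By (4.1),
$$\widetilde H^{-1}(y)=\bigcup_k\{x\in V_k:y\in H(p_k,x)\}\cup\bigcup_{l:\,y_l=y}O_l,$$
which is open. This contradicts Lemma 1.1.

(b) By Fort's theorem [16], an u.s.c. mapping with nonempty compact values in a metric space is l.s.c. outside a meager set. The assertion follows from Theorem 3.1 and Baire's theorem. ∎

## References

[1] L. Fan and A. Li, "Parametric set-valued vector quasi-equilibrium problems," *Advances in Decision Sciences*, vol. 2010, Article ID 250378, 2010.

[2] S. Y. Wang, "Existence of a Pareto equilibrium," *Journal of Optimization Theory and Applications*, vol. 79, pp. 373–384, 1993.

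[3] X. H. Gong, "Efficiency and Henig efficiency for vector equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 108, pp. 139–154, 2001.

[4] G. Bigi, A. Capătă, and G. Kassay, "Existence results for strong vector equilibrium problems and their applications," *Optimization*, vol. 61, pp. 567–583, 2012.

[5] Y.-P. Fang and N.-J. Huang, "Strong vector variational inequalities in Banach spaces," *Applied Mathematics Letters*, vol. 19, pp. 362–368, 2006.

[6] C. Malivert and N. Boissard, "Structure of efficient sets for strictly quasi-convex objectives," *Journal of Convex Analysis*, vol. 1, pp. 143–150, 1994.

[7] J. Benoist, "Contractibility of the efficient set in strictly quasiconcave vector maximization," *Journal of Optimization Theory and Applications*, vol. 110, pp. 325–336, 2001.

[8] N. Popovici, "A decomposition approach to vector equilibrium problems," *Annals of Operations Research*, vol. 251, pp. 105–115, 2017.

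[9] S. Karamardian, "Strictly quasi-convex (concave) functions and duality in mathematical programming," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 344–358, 1967.

[10] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[11] C. D. Horvath, "Extension and selection theorems in topological spaces with a generalized convexity structure," *Annales de la Faculté des Sciences de Toulouse*, ser. 6, vol. 2, pp. 253–269, 1993.

[12] R. Cauty, "Une généralisation de la conjecture de point fixe de Schauder," arXiv:1201.2586, 2012.

[13] V. V. Uspenskij, "A selection theorem for C-spaces," *Topology and Its Applications*, vol. 85, pp. 351–374, 1998.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, pp. 170–174, 1952.

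[15] S. Kinoshita, "On essential components of the set of fixed points," *Osaka Mathematical Journal*, vol. 4, pp. 19–22, 1952.

[16] M. K. Fort, Jr., "Points of continuity of semi-continuous functions," *Publicationes Mathematicae Debrecen*, vol. 2, pp. 100–102, 1951.
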